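# Dynamic Federated Learning under One-Sided Concept Drift: The Minimax Rate Depends on Model Size and Saturates at Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative edge-assisted federated learning (`CE-FL`) measures concept drift by an upper bound on the *increase* of the loss. Under a fixed drift budget, it aims at an average squared gradient norm of order $T^{-1/2}$ over $T$ rounds. We determine how far this rate can be improved when the global losses have bounded derivatives of orders $2,\dots,k$, for any $k\ge3$. We allow every method that reads a bounded number of data points per round from large datasets fixed in advance, with free offloading, communication and computation. For models with $P\ge2$ parameters and the other problem constants fixed, the minimax rate is $\min\{T^{-1/2},P^{2/7}T^{-4/7}\}$. Thus $T^{-1/2}$ is optimal exactly when $P\gtrsim T^{1/4}$, and smoothness beyond a Lipschitz Hessian changes only the constant. For quadratic losses the rate is $\min\{T^{-1/2},P^{1/3}T^{-2/3}\}$. The hard instances have *zero* drift in the sense of `CE-FL`. With known problem constants, the rates are attained by gradient methods that aggregate once per round. Both the dependence on $P$ and the saturation come from the one-sided definition: if the two-sided variation of the loss is also bounded, then $O(T^{-(2k-2)/(3k-2)})$ is achievable in every dimension.

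## I. Introduction

Edge devices keep collecting data while a model is being trained, so the objective of federated learning (FedL) changes from round to round. Ganguly *et al.* [1] address this with `CE-FL`. In their architecture, user equipments (UEs) offload data to data centers (DCs), both tiers train, and a floating DC aggregates. Their convergence bound is also the learning term of their network optimization, where it sets the value of each processed data point. It is therefore useful to know whether another training method could do better with the same data.

### A. Motivations and Challenges

The drift in [1, Definition 1] bounds a difference of losses with no absolute value. A loss may fall by any amount, at any model, without being charged. This is enough for the analysis of stochastic gradient descent (SGD). On static data, however, SGD is beaten by methods that exploit a Lipschitz Hessian or higher derivatives. Three challenges arise in deciding whether those gains survive.

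- **(C1)** The faster methods reuse old gradients. Under one-sided drift, the gradient can move substantially while the loss at the current model barely changes.
- **(C2)** The usual lower bounds for drifting objectives use small oscillations of the loss. These become expensive when higher derivatives are bounded, and they make no use of free decreases.
- **(C3)** The *squared* gradient of *every* broadcast model is charged. A method must average over many rounds to suppress noise and still react quickly to abrupt changes.

For (C1), we show that a decrease which moves the gradient must lower a Gaussian average of the loss. For (C2), we build losses that pay for gradient changes with curvature, and lead the learner along a valley where fresh curvature is available. For (C3), we combine gradient transport with a restart rule.

### B. Related Work

**Optimization under Drift.** The drift measure of [1] originates in [2]. Besbes, Gur and Zeevi [3] obtain minimax regret for convex losses under a two-sided sup-norm variation budget. We use their scheme of hiding an independent sign in each phase. Chen, Wang and Wang [4] measure two-sided variation in $L_p$, and find a dependence on dimension when passing from averaged to pointwise changes. For nonconvex losses, gradient-norm regret was introduced in [5]. The closest lower bounds are those of Guan, Zhou and Liang [6], who show that online SGD is optimal for smooth losses with one gradient query per round. Recent analyses use the positive part of the loss variation [7] or a budget on gradient variation [8]. We are not aware of an earlier minimax rate for one-sided drift under higher-order smoothness, or of an earlier separation of one-sided from two-sided drift in that setting.

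**Higher-Order Smoothness with Static Data.** With a Lipschitz Hessian, about $\epsilon^{-7/2}$ stochastic gradients give gradient norm $\epsilon$ [9], [10]. With a bounded $k$th derivative, $\tilde O(\epsilon^{-(3k-2)/(k-1)})$ suffice [11]. Smooth per-sample losses or stochastic Hessians give $O(\epsilon^{-3})$ [12], [13]. All these rates are dimension-free. The "elbow" of [13] concerns the order of the oracle and occurs at $\epsilon^{-3}$. The saturation found here concerns the loss class, occurs at $\epsilon^{-7/2}$, and holds with full access to each sampled loss.

**Algorithmic Ingredients.** Transporting a gradient estimate along the trajectory is an idea from [10], [13], [14], and high-order extrapolation is used in [11]. Our restart test is a cumulative-sum test in the spirit of [15]. Adaptive restarts for signals of bounded variation appear in [16]. Gaussian smoothing [17] enters only our analysis.

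### C. Outline and Summary of Contributions

- For $k\ge3$ and $P\ge2$, under two mild conditions on the data budget and the horizon, we find the minimax error in all parameters up to a factor depending only on $k$ (Theorem 1).
- The lower bound uses infinitely differentiable losses, identical data distributions across the UEs, and zero drift. It holds for all methods with the given per-round data budget.
- The upper bound needs only a finite data variance and has no logarithmic factor.
- We show that one-sidedness causes both new effects. For $k=3$ and a drift budget that is not too small, we find the exact transition to two-sided drift (Theorem 2).

Sec. II gives the model and Sec. III the results. Secs. IV and V describe the hard instances and the algorithm. Proofs are in the appendices.

## II. System Model and Machine Learning Task

### A. Dynamic Model Tracking Problem

In round $t\in\{0,\dots,T-1\}$, UE $i\in\mathcal N$ holds a finite dataset $\mathcal D_i^{(t)}$, which is a fraction $p_i^{(t)}$ of all current data. For a loss $f(x;\xi)$ differentiable in $x\in\mathbb R^P$, the local and global losses are
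$$F_i^{(t)}(x)=\frac1{|\mathcal D_i^{(t)}|}\sum_{\xi\in\mathcal D_i^{(t)}}f(x;\xi),\qquad F^{(t)}=\sum_{i\in\mathcal N}p_i^{(t)}F_i^{(t)}.$$
An *instance* consists of $f$ and the datasets. It is fixed before training, and the datasets may have any finite size. A model $x_t$ is broadcast at the start of round $t$, with $x_0=0$. As in [1], the *error* is
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F^{(t)}(x_t)\|^2 .$$

### B. Admissible Methods

A method may be randomized. It knows $f$, the dataset sizes, and the constants of Sec. III. In each round, after broadcasting $x_t$, it adaptively selects and reads at most $b$ points of the current datasets. The content of a point is unknown until it is read. The method may store all that it reads, and computation and communication are unlimited.

This covers any choice of aggregator and any offloading and routing ratios. For `CE-FL`, $b$ bounds the total number of points in all local mini-batches of a round.

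## III. Minimax Convergence Analysis

**Assumption 1** (Smoothness of Order $k$). For some $k\ge3$, $L>0$ and $\lambda\ge0$, each $F^{(t)}$ is $C^k$ and $\|\nabla^jF^{(t)}(x)\|\le L\lambda^{j-2}$ in operator norm, for all $x$ and $2\le j\le k$.

We write $\rho=L\lambda$ for the Lipschitz constant of the Hessian. The case $\lambda=0$ gives quadratic losses. Only second-order smoothness is assumed in [1].

**Assumption 2** (Data Variability [1]). Each $\mathcal D_i^{(t)}$ has sample variance at most $\sigma^2$, and $\|\nabla f(x;\xi)-\nabla f(x;\xi')\|\le\Theta\|\xi-\xi'\|$ for all $x$ and all $\xi,\xi'\in\mathcal D_i^{(t)}$.

The noise level of one round is $\nu^2=\Theta^2\sigma^2/b>0$.

**Definition 1** (Drift [1] and Budget). Given round durations $\tau^{(t)}$, the drifts are real numbers $\Delta_i^{(t)}$ such that
$$p_i^{(t+1)}F_i^{(t+1)}(x)-p_i^{(t)}F_i^{(t)}(x)\le\tau^{(t)}\Delta_i^{(t)}\quad\text{for all }x .$$
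With $F^\star=\min_t\inf_xF^{(t)}(x)$, the instance has *budget* $B>0$ if
$$F^{(0)}(0)-F^\star+\sum_{t=0}^{T-2}\sum_{i\in\mathcal N}\tau^{(t)}\Delta_i^{(t)}\le B .$$

The budget combines the first two terms of the bound in [1, Theorem 1]. Let $\mathcal E_k$ be the infimum over methods of the worst-case error over instances with budget $B$ that satisfy Assumptions 1 and 2. Define
$$R_{\mathsf S}=\Big(\frac{LB\nu^2}{T}\Big)^{1/2},\qquad R_{\mathsf Q}=\Big(\frac{PLB\nu^4}{T^2}\Big)^{1/3},\qquad R_{\mathsf H}(P)=\Big(\frac{P\rho B^2\nu^4}{T^2}\Big)^{2/7}.$$
The rate $R_{\mathsf S}$ is that of SGD with a tuned step size, and corresponds to the $T^{-1/2}$ rate stated in [1, Corollary 1]. We rederive it in Appendix A. Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $k$, unless stated otherwise.

**Theorem 1** (Minimax Error under One-Sided Drift). *Let $k\ge3$, $P\ge2$, $b\ge6|\mathcal N|$ and $\nu^2\le LBT$. Then*
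$$\mathcal E_k\asymp\frac{LB}{T}+\min\big\{R_{\mathsf S},\;R_{\mathsf Q}+R_{\mathsf H}(P)\big\}.\tag{1}$$
*The lower bound holds on instances where all UEs have the same local loss and all $\Delta_i^{(t)}=0$.*

The order $k$ does not appear on the right of (1). The hard instances satisfy the dissimilarity assumption of [1] across the UEs with $\zeta_1=1$ and $\zeta_2=0$, and the upper bound does not use that assumption. The condition $\nu^2\le LBT$ excludes only the case where $R_{\mathsf S}$ is no better, up to a constant, than never moving from $x_0$. Comparing the terms of (1) gives the following.

**Corollary 1** (Critical Model Size). *In Theorem 1, fix $L,\lambda,B,\nu$ and let the constants depend on them. Uniformly in $P\ge2$,*
$$\mathcal E_k\asymp\begin{cases}\min\{T^{-1/2},\,P^{2/7}T^{-4/7}\},&\lambda>0,\\ \min\{T^{-1/2},\,P^{1/3}T^{-2/3}\},&\lambda=0.\end{cases}$$
*Hence error $o(T^{-1/2})$ is achievable if and only if $P=o(T^{1/4})$ for $\lambda>0$, and if and only if $P=o(T^{1/2})$ for $\lambda=0$.*

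To isolate the effect of the missing absolute value, let $\mathcal E_k(V)$ be the minimax error over the instances that also satisfy $\sum_t\sup_x|F^{(t+1)}(x)-F^{(t)}(x)|\le V$.

**Theorem 2** (From Two-Sided to One-Sided Drift). *Assume the conditions of Theorem 1, together with $V\ge B$ and $\lambda^2B\ge L$. Put $\Lambda=L(\lambda\sqrt{V/B})^{k-2}$. Then*
$$\mathcal E_k(V)\lesssim\frac{LB}T+\min\{R_{\mathsf S},R_{\mathsf V}\},\qquad R_{\mathsf V}=\Big[\Lambda\Big(\frac{\nu^2B}{T}\Big)^{k-1}\Big]^{2/(3k-2)}.\tag{2}$$
*For $k=3$,*
$$\mathcal E_3(V)\asymp\frac{LB}T+\min\Big\{R_{\mathsf S},\;R_{\mathsf H}\big(\min\{P,\sqrt{V/B}\}\big)\Big\}.\tag{3}$$

For fixed $V$, bound (2) has the dimension-free static exponent of [11]. Already for $k=4$ it gives $T^{-3/5}$, while Theorem 1 forces $T^{-4/7}$ with only two parameters. By (3), for Lipschitz Hessians a two-sided budget caps the effective model size at $\sqrt{V/B}$.

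**Remark 1.** Suppose the total drift is $\Delta>0$ per unit time, rounds last $\tau$, and the network processes $\Pi$ points per unit time. Set $B=\Delta\tau T$ and $b=\Pi\tau\ge6|\mathcal N|$. For large $T$, (1) has order
$$L\Delta\tau+\min\Big\{\Big(\frac{L\Theta^2\sigma^2\Delta}{\Pi}\Big)^{1/2},\;(P\rho)^{2/7}\Big(\frac{\Theta^2\sigma^2\Delta}{\Pi}\Big)^{4/7}\Big\}.$$
This is the best worst-case trade-off between delay, processing rate and error over this class.

## IV. Hard Instances with Zero Drift

We divide the horizon into $N$ phases of $\lceil T/N\rceil$ rounds, truncated at $T$. In phase $j$ the loss is one of two functions,
$$F_j^\theta=H_j+\theta\epsilon\phi_j,\qquad\theta=\pm1.$$
We require, at every point,
$$\|\nabla\phi_j\|\le C,\qquad\|\nabla H_j\|^2+\epsilon^2\|\nabla\phi_j\|^2\ge c\epsilon^2.\tag{4}$$
The second inequality says that no model is nearly stationary for both signs.

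**Lemma 1.** *Let $N\le T$, and let the $F_j^\theta$ satisfy Assumption 1 and (4). Suppose $\epsilon^2\le c_1\nu^2N/T$ for a sufficiently small constant $c_1$. Then every method has error $\gtrsim\epsilon^2$ on some instance that satisfies Assumption 2 and in which, for some signs $\theta_j$, every local loss equals $F_j^{\theta_j}$ during phase $j$.*

It remains to fit many phases into the budget. Given functions $\Omega_1\ge\Omega_2\ge\cdots$ and a number $a>0$, we take
$$S_j^\theta=\frac{(a\phi_j-\theta\epsilon)^2}{2a},\qquad F_j^\theta=\Omega_j-\sum_{l<j}(S_l^++S_l^-)-S_j^\theta.\tag{5}$$
These functions have the form $H_j+\theta\epsilon\phi_j$. Each phase removes one of two squares, and the other is removed when the phase ends. For all signs,
$$F_j^\theta-F_{j+1}^{\theta'}=\Omega_j-\Omega_{j+1}+S_j^{-\theta}+S_{j+1}^{\theta'}\ge0,\tag{6}$$
so Definition 1 holds with zero drift.

Since $S_j^++S_j^-=a\phi_j^2+\epsilon^2/a$, a phase uses up $\epsilon^2/a$ of the budget and about $a$ of the curvature in one direction. A quadratic has a total stock of about $PL$ curvature, which leads to $R_{\mathsf Q}$. A general smooth loss can draw the learner along a valley of slope $\epsilon$. Each unit of distance then costs $\epsilon$ and supplies about $P\rho$ of new curvature. This leads to $R_{\mathsf H}$. The valley needs no small-scale features, so bounds on higher derivatives do not obstruct it.

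**Lemma 2.** *For all $N\ge1$ and $\epsilon>0$, there are families of the form (5) that satisfy Assumption 1, (4), $F_1^\theta(0)\le0$ and $F_j^\theta\ge-j\gamma$, in each of the following cases.*

1. *The functions are quadratics with Hessian eigenvalues in $[L/2,L]$, and $\gamma=4\lceil N/P\rceil\epsilon^2/L$.*
2. *For $\lambda>0$ and any integer $1\le d<P$, the functions are $C^\infty$ and $\gamma\lesssim\epsilon^2/L+\epsilon^{3/2}/\sqrt{d\rho}$.*
3. *For $k=3$, the conclusion of case 2 holds together with $\sup_x|F_j^\theta-F_{j+1}^{\theta'}|\le4d^2\gamma$.*

## V. Optimal Tracking through Transport and Restarts

A *mini-batch* consists of $\lceil p_i^{(t)}b/6\rceil$ independent uniform draws at each UE $i$. The $p_i^{(t)}$-weighted sum of the local gradient averages is denoted by $\widetilde\nabla F^{(t)}$. Three mini-batches use at most $b/2+3|\mathcal N|\le b$ points.

The parameters are a window length $n\in\{1,\dots,T\}$, a radius $r$, a step size $\eta$, and an order $1\le q\le k-2$. We put $\epsilon=\nu\sqrt{6/n}$. Let $\kappa_0,\dots,\kappa_q$ be the weights with $\sum_l\kappa_l\pi(l/q)=\pi'(0)$ for all polynomials $\pi$ of degree at most $q$. Theorem 1 needs only $q=1$, with weights $(-1,1)$.

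**Algorithm 1.** Start with $x_{-1}=x_0=0$, $h_{-1}=0$, offset $z=0$ and window $I=\emptyset$. In round $t$:

1. Broadcast $x_t$. Write $x_t-x_{t-1}=\ell_tu_t$ with $\ell_t\ge0$ and $\|u_t\|=1$.
2. Draw three independent mini-batches. The first two give estimates $g_t$ and $g_t'$ of $\nabla F^{(t)}(x_t)$. The third gives
$$h_t=h_{t-1}+\frac{\ell_t}{r}\sum_{l=0}^q\kappa_l\widetilde\nabla F^{(t)}(x_t+lru_t/q).$$
3. Add $t$ to $I$. If $\|\sum_{s\in I}(g_s-h_s-z)\|\le30n\epsilon$, $|I|<n$ and $t<T-1$, set $m_t=h_t+z$. Otherwise *close the window*: set $m_t=g_t'$, then $z\leftarrow|I|^{-1}\sum_{s\in I}(g_s'-h_s)$ and $I\leftarrow\emptyset$.
4. Set $x_{t+1}=x_t-\eta m_t$.

The vector $h_t$ follows the change of the gradient caused by moving the model, and $z$ follows the change caused by the data. One mini-batch decides when to restart and another supplies the new offset, so an outlier that triggers a restart does not enter the estimate. Each round needs one aggregation of three vectors. The state has size $O(P)$ and can be handed to the next floating aggregator.

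The analysis uses auxiliary losses whose decrease controls the change of their gradients.

**Definition 2** (Surrogate). Functions $\bar F_0\ge\dots\ge\bar F_{T-1}$ form an $(r,\epsilon)$-*surrogate with gap* $\bar B$ if the following hold.

- **(S1)** Each $\bar F_t$ satisfies Assumption 1, and $\|\nabla\bar F_t-\nabla F^{(t)}\|\le\epsilon/4$ everywhere.
- **(S2)** For $s\le t$, the function $\bar G=\bar F_s-\bar F_t$ satisfies $\|\nabla\bar G(y)\|\le K\bar G(x)/r+\epsilon/4$ whenever $\|y-x\|\le r$. Here $K$ depends only on $k$.
- **(S3)** $\bar F_0(0)-\inf\bar F_{T-1}\le\bar B$.

**Lemma 3.** *Consider an instance with budget $B$ that satisfies Assumption 1.*

1. *If $60P\rho r^2\le\epsilon$, it has a surrogate with gap $B+PLr^2/2$.*
2. *If its two-sided variation is at most $V$, and $\Lambda r^{k-1}\le c\epsilon$ for a small enough $c$, it has a surrogate with gap $2B$.*

**Proposition 1.** *Let Assumption 2 hold, and let an $(r,\epsilon)$-surrogate with gap $\bar B$ exist. Suppose $L\lambda^qr^{q+1}\le\epsilon\le Lr$. With $\eta=c_0\min\{1/L,\,r/(n\epsilon)\}$ for a small enough constant $c_0$, the error of Algorithm 1 is at most*
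$$C\Big[\epsilon^2+\frac{\bar B+Lr^2}{T}\Big(L+\frac{\nu^2}{\epsilon r}\Big)\Big].\tag{7}$$

## VI. Conclusion and Future Work

We determined the best tracking error under the drift model of `CE-FL` for losses with smoothness of order $k\ge3$ and models with at least two parameters. For large models, no method with the same data budget improves on SGD in the worst case. For smaller models an improvement is possible, and a Lipschitz Hessian already gives all of it. Open questions include adapting to unknown constants, the analogue of (3) for $k\ge4$, and the rate for convex non-quadratic losses.

## Appendix A: Notation and Preliminary Bounds

Put $F_t=F^{(t)}-\sum_{s<t}\sum_i\tau^{(s)}\Delta_i^{(s)}$. This has the same derivatives as $F^{(t)}$, and Definition 1 gives
$$F_0\ge F_1\ge\dots\ge F_{T-1},\qquad F_0(0)-\inf F_{T-1}\le B.\tag{8}$$
The operator norm of a symmetric tensor on a Euclidean space is attained on the diagonal. Derivative bounds can therefore be checked along lines.

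For a dataset of size $D$, the gradient at one uniform draw has variance
$$\frac1{2D^2}\sum_{\xi,\xi'}\|\nabla f(x;\xi)-\nabla f(x;\xi')\|^2\le\Theta^2\sigma^2.$$
A mini-batch estimate is thus unbiased, with variance at most $6\sum_ip_i^{(t)}\Theta^2\sigma^2/b=6\nu^2$.

Consider SGD with one mini-batch per round and step size $\eta\le1/L$. The standard descent inequality [18] and (8) give
$$\mathbb EF_{t+1}(x_{t+1})\le\mathbb EF_t(x_t)-\tfrac\eta2\mathbb E\|\nabla F_t(x_t)\|^2+3L\eta^2\nu^2,$$
where $F_T:=F_{T-1}$. Its error is therefore at most
$$2B/(\eta T)+6L\eta\nu^2.\tag{9}$$
For $\eta=\min\{1/L,\sqrt{B/(LT\nu^2)}\}$, this is at most $2LB/T+8R_{\mathsf S}$.

## Appendix B: Proofs of the Lower Bounds

### Proof of Lemma 1

Let $n=\lceil T/N\rceil$, $\beta=1/\lceil4\sqrt{nb}\rceil$ and $D=8b/\beta$. Data points have the form $\xi=(j,\sigma\omega/2)$ with a label $\omega=\pm1$, and
$$f(x;\xi)=H_j(x)+\omega\epsilon\phi_j(x)/\beta.$$
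Draw independent uniform signs $\theta_j$. In each round of phase $j$, give each UE $D$ points with first coordinate $j$, of which exactly $D(1+\theta_j\beta)/2$ have label $+1$. Order each dataset uniformly at random, independently of the others. Every local loss is then exactly $F_j^{\theta_j}$.

The sample variance is at most $\sigma^2$. Points with opposite labels are at distance $\sigma$, and their gradients differ by at most
$$C\epsilon/\beta\le C'\epsilon\sqrt{bT/N}\le C'\sqrt{c_1}\,\Theta\sigma.$$
So Assumption 2 holds for small $c_1$.

Suppose $m<b$ points of a dataset in phase $j$ have been read, and $m_+$ of them were positive. A new point is positive with probability
$$\frac{D(1+\theta_j\beta)/2-m_+}{D-m}.$$
For the two values of $\theta_j$, these probabilities lie in $[1/4,3/4]$ and differ by at most $8\beta/7$. The Kullback–Leibler divergence between them is at most $(8\beta/7)^2/(3/16)\le7\beta^2$.

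At most $nb$ labels are read in phase $j$, and earlier phases are independent of $\theta_j$. By the chain rule, for any round $t$ of that phase, the laws of $x_t$ given $\theta_j=\pm1$ have divergence at most $7/16$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$\mathbb E\|\nabla F_j^{\theta_j}(x_t)\|^2\ge\tfrac14\inf_x\big(\|\nabla F_j^+(x)\|^2+\|\nabla F_j^-(x)\|^2\big)\ge c\epsilon^2/2,$$
using (4) and the parallelogram law. Average over $t$, and fix signs and orderings for which the error is at least its mean. ∎

### Proof of Lemma 2

From (5),
$$F_1^\theta\le\Omega_1,\qquad F_j^\theta\ge\Omega_j-a\sum_{l\le j}\phi_l^2-j\epsilon^2/a.\tag{10}$$

**Case 1.** Take $\Omega_j=L\|x\|^2/2$ and $a=L/(4\lceil N/P\rceil)$, and let $\phi_j$ cycle through the $P$ coordinate functions. Then $a\sum_{l\le N}\phi_l^2\le L\|x\|^2/4$. This gives the Hessian bounds and, by (10), the value of $\gamma$. Condition (4) holds because $\|\nabla\phi_j\|=1$.

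**The valley at unit scale.** Suppose first that $\epsilon\le1/d$. Use coordinates $(s,y)\in\mathbb R\times\mathbb R^d$, and let the functions be constant in any remaining coordinates. Put $a=\sqrt{d\epsilon}\le1$ and $s_j=ja/d$.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Let $i(j)\in\{1,\dots,d\}$ be congruent to $j$ modulo $d$. Define
$$\phi_j=\chi(s-s_j)\,\chi(\|y\|^2)\,y_{i(j)},\qquad\Omega_j=6\|y\|^2+\epsilon\Big(\sqrt{1+(s-s_j)^2}-1-s_j\Big).$$
The square root is $1$-Lipschitz in $s_j$. Hence $\Omega_j$ is nonincreasing in $j$ and $\Omega_1(0)\le0$.

Consider any sum $\Psi=a\sum_l\vartheta_l\phi_l^2$ with $\vartheta_l\in[0,1]$. It can be written as
$$\Psi=\chi(\|y\|^2)^2\sum_{i=1}^d\alpha_i(s)y_i^2,\qquad\alpha_i(s)=a\sum_{l:\,i(l)=i}\vartheta_l\,\chi(s-s_l)^2.$$
The centers that share an index $i$ are spaced $a$ apart, so at most $5/a$ of them are within distance $2$ of $s$. Consequently $0\le\alpha_i\le5$, and the derivatives of $\alpha_i$ up to order $k$ are at most $C$ in absolute value. Since the radial cutoff is nonincreasing,
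$$\Psi\le5\|y\|^2,\qquad\langle y,\nabla_y\Psi\rangle\le10\|y\|^2,\qquad|\partial_s\Psi|\le C_1\|y\|^2\tag{11}$$
for a constant $C_1\ge1$.

*Smoothness.* Both $\Psi$ and $\phi_j$ vanish for $\|y\|^2\ge2$. Along a line with unit direction $(\dot s,\dot y)$, each derivative of $\sum_i\alpha_iy_i^2$ is a combination, with bounded coefficients, of sums
$$\sum_i\alpha_i^{(m)}y_i^2,\qquad\sum_i\alpha_i^{(m)}y_i\dot y_i,\qquad\sum_i\alpha_i^{(m)}\dot y_i^2.$$
On $\|y\|^2\le2$ these are bounded independently of $d$, as are the derivatives of $\chi(\|y\|^2)$ and of $\phi_j$. So $\|\nabla\phi_j\|\le C$, and the derivatives of $F_j^\theta$ of orders $2,\dots,k$ are bounded by a constant $C_*$ depending only on $k$.

*Budget.* We have $\epsilon s_j=j\epsilon^2/a$. By (10) and (11), $F_j^\theta\ge-2j\epsilon^2/a=-2j\epsilon^{3/2}/\sqrt d$.

*Separation.* Up to an additive constant, $H_j=\Omega_j-\Psi$ for a sum $\Psi$ as above. There are three regions.

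- If $\|y\|\ge\epsilon/(2\sqrt{C_1})$, then (11) gives $\|\nabla_yH_j\|\ge2\|y\|\ge\epsilon/\sqrt{C_1}$.
- If $\|y\|<\epsilon/(2\sqrt{C_1})$ and $|s-s_j|\le1$, then $\partial\phi_j/\partial y_{i(j)}=1$.
- If $\|y\|<\epsilon/(2\sqrt{C_1})$ and $|s-s_j|>1$, then $|\partial_sH_j|\ge\epsilon/\sqrt2-\epsilon^2/4\ge\epsilon/4$.

This proves (4).

**Rescaling.** Now let $\epsilon>0$ be arbitrary. Choose $L',\lambda'>0$ with $\tilde\epsilon:=C_*\lambda'\epsilon/L'\le1/d$. Build the unit family $\tilde F_j^\theta,\tilde\phi_j$ with parameter $\tilde\epsilon$, and put
$$F_j^\theta(x)=\frac{L'}{C_*\lambda'^2}\tilde F_j^\theta(\lambda'x),\qquad\phi_j(x)=\frac{\tilde\phi_j(\lambda'x)}{\lambda'}.$$
This family satisfies (4) and (5) with parameter $\epsilon$ and with $a$ multiplied by $L'/C_*$. Its $m$th derivatives are at most $L'\lambda'^{m-2}$ for $2\le m\le k$, and
$$\gamma=2\epsilon^{3/2}\sqrt{C_*/(dL'\lambda')}.$$

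**Case 2.** Take $L'=L$ and $\lambda'=\min\{\lambda,L/(C_*d\epsilon)\}$. Assumption 1 holds, and $L'\lambda'=\min\{\rho,L^2/(C_*d\epsilon)\}$ gives the bound on $\gamma$.

**Case 3.** Take $L'=\min\{L,\sqrt{C_*d\epsilon\rho}\}$ and $\lambda'=L'/(C_*d\epsilon)$. Then $L'\le L$, and $L'\lambda'$ is the same as in case 2. So Assumption 1 holds for $k=3$, with the same $\gamma$. The unit family now has $\tilde\epsilon=1/d$ and $a=1$. Its cost per phase is $2/d^2$, and the right side of (6) is at most $2+3+3=8$. Rescaling preserves the ratio $4d^2$ of these two numbers. ∎

### Lower Bounds in Theorems 1 and 2

Take the static loss $\frac L2\|x-x^\star\|^2$ with $\|x^\star\|^2=2B/L$. Round $0$ alone contributes $2LB/T$ to the error.

For Theorem 1, put $Y=\min\{R_{\mathsf S},\max\{R_{\mathsf Q},R_{\mathsf H}(P)\}\}$. The condition $\nu^2\le LBT$ gives $Y\ge\nu^2/T$. If $Y>\nu^2$, then $Y\le R_{\mathsf S}\le LB/T$ and we are done. Otherwise let
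$$N=\lceil YT/\nu^2\rceil\le\min\{T,\,2YT/\nu^2\},\qquad\epsilon^2=c_1Y.$$
The definitions of the three rates give
$$\frac{N\epsilon^2}L\le2c_1B,\qquad\frac{N^2\epsilon^2}{PL}\le4c_1B\ \text{ if }Y\le R_{\mathsf Q},\qquad\frac{N\epsilon^{3/2}}{\sqrt{P\rho}}\le2c_1^{3/4}B\ \text{ if }Y\le R_{\mathsf H}(P).$$
Use case 1 of Lemma 2 if $Y\le R_{\mathsf Q}$, and case 2 with $d=P-1$ otherwise. For small $c_1$ we get $N\gamma\le B/4$. By (6), every sign sequence gives zero drift and budget $B$. Lemma 1 yields $\mathcal E_k\gtrsim Y$.

For (3), put $P'=\min\{P,\sqrt{V/B}\}$ and $Y=\min\{R_{\mathsf S},R_{\mathsf H}(P')\}$. Since $\rho B^2\ge(LB)^{3/2}\ge(\nu^2/T)^{3/2}$, again $Y\ge\nu^2/T$. Repeat the argument with case 3 and $d=\min\{P-1,\lfloor\sqrt{V/B}\rfloor\}\ge P'/2$. The two-sided variation is at most $4d^2N\gamma\le d^2B\le V$. ∎

## Appendix C: Proof of Lemma 3

Fix $s\le t$ and let $G=F_s-F_t\ge0$.

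**Part 1.** Let $Z$ be a standard Gaussian vector in $\mathbb R^P$, and put $\bar F_t(x)=\mathbb EF_t(x+rZ)$. Averaging preserves the order of the functions, their lower bounds, and Assumption 1. Taylor's theorem gives
$$\|\nabla\bar F_t-\nabla F_t\|\le P\rho r^2/2,\qquad\bar F_0(0)\le F_0(0)+PLr^2/2.$$
This proves (S1) and (S3).

For (S2), fix $y$ and a unit vector $u$, and decompose $Z=Z_1u+Z_\perp$ orthogonally. The function $\psi(w)=\mathbb EG(y+wu+rZ_\perp)$ is nonnegative and has $|\psi'''|\le2\rho$. Moreover,
$$\bar G(y)=\mathbb E\psi(rZ_1),\qquad\partial_u\bar G(y)=\mathbb E\psi'(rZ_1).$$
Expand $\psi$ to second order at $0$. The even terms vanish when multiplied by $\operatorname{sgn}Z_1$ and averaged, and $\mathbb E|Z_1|^3=2\mathbb E|Z_1|$. Since $\psi\ge0$,
$$\bar G(y)\ge\big|\mathbb E[\psi(rZ_1)\operatorname{sgn}Z_1]\big|\ge\big(r|\psi'(0)|-\tfrac23\rho r^3\big)\,\mathbb E|Z_1|.$$
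Also $|\mathbb E\psi'(rZ_1)-\psi'(0)|\le\rho r^2$ and $\mathbb E|Z_1|\ge1/2$. Therefore, everywhere,
$$\|\nabla\bar G\|\le\frac2r\,(\bar G+\rho r^3).$$
By Grönwall's inequality, $\bar G+\rho r^3$ grows by a factor of at most $e^2$ along a segment of length $r$. So for $\|y-x\|\le r$,
$$\|\nabla\bar G(y)\|\le15\,\bar G(x)/r+15\rho r^2.$$
This is (S2) with $K=15$.

**Part 2.** Let $V_t=\sum_{l\ge t}\sup_x|F^{(l+1)}-F^{(l)}|$ and $\bar F_t=F_t+(B/V)V_t$. These functions are nonincreasing in $t$, and (S1) and (S3) are immediate.

Up to an additive constant, $G$ is bounded in absolute value by $V_s-V_t$. On a segment of length $w=r\sqrt{V/B}$, apply a finite-difference formula for the second derivative that is exact for polynomials of degree $k-1$. By Taylor's theorem,
$$L_G:=\sup_x\|\nabla^2G(x)\|\le C\big[(V_s-V_t)/w^2+L(\lambda w)^{k-2}\big].$$
Since $G$ is still nonnegative after a step of length $r$ against its gradient, $\|\nabla G(x)\|\le G(x)/r+L_Gr/2$. For $\|y-x\|\le r$ we get
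$$\|\nabla\bar G(y)\|\le G(x)/r+\tfrac32L_Gr\le C\bar G(x)/r+C\Lambda r^{k-1}.$$
This is (S2) when $c$ is small. ∎

## Appendix D: Error of the Gradient Estimates

Call a quantity of round $t$ *predictable* if it is determined by the mini-batches of earlier rounds. Algorithm 1 has a finite sample space, so all expectations below are finite.

**Lemma 4.** *Let $v_t$ be predictable, with $\|v_t-\nabla F^{(t)}(x_t)\|\le\epsilon$. Put $w_t=v_t-h_t$ and $w_{-1}=0$. Write $w_t-w_{t-1}=a_t+\mu_t$, where $a_t$ is predictable and $\mu_t$ is a martingale difference. Let $\mathsf A=\mathbb E\sum_t\|a_t\|$ and $\mathsf M=\mathbb E\sum_t\|\mu_t\|^2$. Then*
$$\mathbb E\sum_t\|m_t-v_t\|^2\le C\Gamma,\qquad\Gamma:=T\epsilon^2+n\epsilon\mathsf A+n\mathsf M.$$

*Proof.* Write $g_t=v_t+\beta_t+e_t$ and $g_t'=v_t+\beta_t+e_t'$, where $\beta_t=\nabla F^{(t)}(x_t)-v_t$. The noises $e_t,e_t'$ are conditionally centered, with variance at most $6\nu^2=n\epsilon^2$.

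Let $I_1,\dots,I_J$ be the windows. Let $t_j$ be the last round of $I_j$, with $t_0=-1$, and let $z_j$ be the offset used during $I_j$. For $t\in I_j$ define
$$o_j=w_{t_{j-1}}-z_j,\qquad p_t=o_j+\sum_{s\in I_j,\,s\le t}a_s,\qquad U_t=\sum_{s\in I_j,\,s\le t}\mu_s.$$
Then $o_1=0$, the vector $p_t$ is predictable, and
$$w_t-z_j=p_t+U_t,\qquad g_t-h_t-z_j=p_t+U_t+\beta_t+e_t.\tag{12}$$
Put $A_j=\sum_{t\in I_j}\|a_t\|$, $X_j=\|o_j\|+A_j$ and $U_j^*=\max_{t\in I_j}\|U_t\|$. Note that $\|p_t\|\le X_j$ on $I_j$. Finally, let
$$W=1+\mathbb E\sum_{j<J}\sqrt{n/|I_j|}\ \ge\ \mathbb EJ.$$

The $t_j$ are stopping times. Doob's inequality, applied conditionally at the start of each window, gives $\mathbb E\sum_j(U_j^*)^2\le4\mathsf M$. Since $U_j^*\le\epsilon+(U_j^*)^2/(4\epsilon)$ and $|I_j|\le n$,
$$\mathbb E\sum_jU_j^*\le\epsilon W+\mathsf M/\epsilon,\qquad\mathbb E\sum_t\|U_t\|^2\le4n\mathsf M.\tag{13}$$

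**Step 1: New offsets.** The offset $z_{j+1}$ is the average of $w_t+\beta_t+e_t'$ over $I_j$. Hence
$$\|o_{j+1}\|\le A_j+2U_j^*+\epsilon+\Big\|\frac1{|I_j|}\sum_{t\in I_j}e_t'\Big\|.$$
Condition on the history before $I_j$ and on the first and third mini-batches of all later rounds. This determines $I_j$, the iterates in it, and whether $j<J$, because the second mini-batches are unused until the window closes. The $e_t'$ with $t\in I_j$ remain independent and centered. So the last term has conditional mean at most $\epsilon\sqrt{n/|I_j|}$. Summing over $j<J$ and using (13),
$$\mathbb E\sum_j(X_j+U_j^*)\le2\mathsf A+3\mathsf M/\epsilon+5\epsilon W.\tag{14}$$

**Step 2: Window lengths.** At most $T/n$ windows have length $n$. Any shorter window with $j<J$ has exceeded the threshold $30n\epsilon$. By (12), it satisfies
$$|I_j|(X_j+U_j^*)>10n\epsilon\qquad\text{or}\qquad\Big\|\sum_{t\in I_j}e_t\Big\|>10n\epsilon.$$
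In the first case, $\sqrt{n/|I_j|}\le n/|I_j|\le(X_j+U_j^*)/(10\epsilon)$.

Given the history before $I_j$, the maximal inequality shows that the second case occurs with $|I_j|\le l$ with probability at most $l/(100n)$. Since $\sqrt{n/l}$ decreases in $l$, summation by parts bounds the conditional contribution of this case by
$$\frac1{100n}\sum_{l=1}^n\sqrt{n/l}\le\frac1{50}.$$
As $n\le T$, we obtain
$$W\le\frac{2T}n+\frac W{50}+\frac1{10\epsilon}\,\mathbb E\sum_j(X_j+U_j^*).$$
After substituting (14), the coefficient of $W$ on the right is $0.52$. Hence
$$n\epsilon^2W+n\epsilon\,\mathbb E\sum_jX_j\le C\Gamma.\tag{15}$$

**Step 3: Rounds that leave the window open.** Let $\mathcal T$ be the set of these rounds, and let $Q=\mathbb E\sum_{t\in\mathcal T}\|p_t\|^2$. On $I_j\cap\mathcal T$, all partial sums of $g_t-h_t-z_j$ have norm at most $30n\epsilon$. Summation by parts gives
$$\sum_{t\in I_j\cap\mathcal T}\langle p_t,g_t-h_t-z_j\rangle\le30n\epsilon(X_j+A_j)\le60n\epsilon X_j.$$
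Since $p_t$ is predictable, $\mathbb E\sum_t\langle p_t,e_t\rangle=0$. Using $\|e_t\|\le n\epsilon+\|e_t\|^2/(n\epsilon)$, and extending the sum of the quadratic terms to all rounds,
$$-\mathbb E\sum_{t\in\mathcal T}\langle p_t,e_t\rangle=\mathbb E\sum_j\langle p_{t_j},e_{t_j}\rangle\le n\epsilon\,\mathbb E\sum_jX_j+\epsilon\,\mathbb E\sum_t\|p_t\|.$$
Also $\sum_t\|p_t\|\le\sum_{t\in\mathcal T}\|p_t\|+\sum_jX_j$. Combining these bounds with (12),
$$Q\le62n\epsilon\,\mathbb E\sum_jX_j+\mathbb E\sum_{t\in\mathcal T}\|p_t\|(\|U_t\|+2\epsilon).$$
By (13), the last term is at most $Q/2+4n\mathsf M+4T\epsilon^2$. So (15) gives $Q\le C\Gamma$. On $\mathcal T$ we have $m_t-v_t=-(p_t+U_t)$, and these rounds contribute at most $C\Gamma$.

**Step 4: Closing rounds.** Here $m_t-v_t=\beta_t+e_t'$. Given the past, the event that round $t$ closes a window is independent of $e_t'$. These rounds contribute at most $(\epsilon^2+n\epsilon^2)\,\mathbb EJ\le C\Gamma$, by (15). ∎

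## Appendix E: Proofs of the Upper Bounds

### Proof of Proposition 1

The hypotheses imply $\lambda r\le1$.

**A delayed reference loss.** Put $\Phi_0=\bar F_0$ and $\delta_0=0$. For $t\ge1$, let $G_t=\Phi_{t-1}-\bar F_t$.

- If $G_t(x_t)>\epsilon r/(4K)$, *refresh*: set $\Phi_t=\bar F_t$ and $\delta_t=G_t(x_t)$.
- Otherwise set $\Phi_t=\Phi_{t-1}$ and $\delta_t=0$.

In both cases $\Phi_t(x_t)=\Phi_{t-1}(x_t)-\delta_t$. Each $\Phi_{t-1}$ is some $\bar F_s$ with $s<t$. So by (S2), on the ball of radius $r$ around $x_t$,
$$\|\nabla G_t\|\le2K\delta_t/r\ \text{ at a refresh},\qquad\|\nabla G_t\|\le\epsilon/2\ \text{ otherwise}.\tag{16}$$
The vector $v_t=\nabla\Phi_t(x_t)$ is predictable. By (16) and (S1), it is within $\epsilon$ of $\nabla F^{(t)}(x_t)$, so Lemma 4 applies.

**The increments.** For a function $\Psi$, write $\mathsf D_t\Psi=\frac{\ell_t}r\sum_l\kappa_l\nabla\Psi(x_t+lru_t/q)$. For $t\ge1$, the martingale increment is $\mu_t=\mathsf D_tF^{(t)}-(h_t-h_{t-1})$, and
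$$\begin{aligned}a_t={}&\big[\nabla\Phi_t(x_t)-\nabla\Phi_{t-1}(x_t)\big]+\big[\nabla\Phi_{t-1}(x_t)-\nabla\Phi_{t-1}(x_{t-1})-\mathsf D_t\Phi_{t-1}\big]\\&+\mathsf D_tG_t+\mathsf D_t(\bar F_t-F^{(t)}).\end{aligned}$$
We bound the four terms in norm.

1. The first is at most $2K\delta_t/r$, by (16).
2. Compare both parts of the second with $\ell_t\nabla^2\Phi_{t-1}(x_t)u_t$. Taylor's theorem bounds it by $\rho\ell_t^2/2+C(\ell_t/r)L\lambda^qr^{q+1}\le\rho\ell_t^2/2+C\epsilon\ell_t/r$.
3. Without a refresh, the third is at most $C\epsilon\ell_t/r$. At a refresh, we use (16), the identity $\sum_l\kappa_l=0$, and the $2L$-smoothness of $G_t$. They give the bound $C(\ell_t/r)\min\{\delta_t/r,Lr\}\le C(\ell_t/r)\sqrt{L\delta_t}$.
4. The fourth is at most $C\epsilon\ell_t/r$, by (S1).

Now use $\ell_t=\eta\|m_{t-1}\|$, $n\epsilon\eta\le c_0r$, $L\eta\le c_0\le1/2$ and $\lambda r\le1$. We get
$$\begin{aligned}n\epsilon\|a_t\|&\le Cc_0\Big[\delta_t/\eta+\|m_{t-1}\|\big(\epsilon+\sqrt{L\delta_t}\big)+\|m_{t-1}\|^2\Big]\\&\le C'c_0\big[\delta_t/\eta+\|m_{t-1}\|^2+\epsilon^2\big].\end{aligned}$$
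The conditional variance of $\mu_t$ is at most $C(\ell_t/r)^2n\epsilon^2$, so
$$n\,\mathbb E\|\mu_t\|^2\le Cc_0^2\,\mathbb E\|m_{t-1}\|^2.$$
For $t=0$ we have $\mu_0=0$ and $a_0=v_0$. Smoothness and (S3) give $\|v_0\|\le\bar B/r+Lr/2$, and so $n\epsilon\|a_0\|\le(\bar B+Lr^2)/\eta$. Lemma 4 now yields
$$\mathbb E\sum_t\|m_t-v_t\|^2\le C\Big[T\epsilon^2+\frac{\bar B+Lr^2}\eta\Big]+Cc_0\,\mathbb E\sum_t\Big(\frac{\delta_t}\eta+\|m_t\|^2\Big),\tag{17}$$
where $C$ does not depend on $c_0$.

**Descent.** Since $L\eta\le1/2$,
$$\Phi_t(x_{t+1})\le\Phi_t(x_t)-\tfrac\eta2\|v_t\|^2-\tfrac\eta4\|m_t\|^2+\tfrac\eta2\|m_t-v_t\|^2.$$
Sum over $t$, and use $\Phi_{T-1}\ge\bar F_{T-1}$ and (S3):
$$\sum_t\Big(\|v_t\|^2+\frac12\|m_t\|^2+\frac{2\delta_t}\eta\Big)\le\frac{2\bar B}\eta+\sum_t\|m_t-v_t\|^2.$$
Take expectations, insert (17), and choose $c_0$ with $Cc_0\le1/2$. The last term of (17) is absorbed on the left. Finally, $\|\nabla F^{(t)}(x_t)\|^2\le2\|v_t\|^2+2\epsilon^2$ and $1/\eta\lesssim L+\nu^2/(\epsilon r)$. This gives (7). ∎

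### Upper Bounds in Theorems 1 and 2

By Appendix A, SGD has error $O(LB/T+R_{\mathsf S})$. It remains to reach $O(LB/T+Y)$, where $Y=R_{\mathsf Q}+R_{\mathsf H}(P)$ for (1) and $Y=R_{\mathsf V}$ for (2). In both cases $Y\ge\nu^2/T$. For (1) this follows from $\nu^2\le LBT$. For (2) it follows from $\Lambda B^{k-1}\ge(LB)^{k/2}\ge(\nu^2/T)^{k/2}$.

If $Y\ge\nu^2$, then $R_{\mathsf S}\le LB/T+Y$ and SGD suffices. Otherwise take $n=\lfloor\nu^2/Y\rfloor\in\{1,\dots,T\}$, so that $6Y\le\epsilon^2\le12Y$. Choose the other parameters as follows.

- For (1), take $q=1$ and $r=\min\{\sqrt{B/(PL)},\sqrt{\epsilon/(60P\rho)}\}$, omitting the second entry if $\rho=0$.
- For (2), take $q=k-2$ and $r=(c\epsilon/\Lambda)^{1/(k-1)}$, with $c\le1$ as in Lemma 3.

In both cases $L\lambda^qr^{q+1}\le\epsilon$, and Lemma 3 supplies a surrogate. The two choices give, respectively,
$$\frac{\nu^2B}{\epsilon rT}\lesssim\frac{R_{\mathsf Q}^{3/2}}{\epsilon}+\frac{R_{\mathsf H}(P)^{7/4}}{\epsilon^{3/2}}\lesssim Y,\qquad\frac{\nu^2B}{\epsilon rT}\lesssim\frac{R_{\mathsf V}^{(3k-2)/(2k-2)}}{\epsilon^{k/(k-1)}}\lesssim Y.$$

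If $\epsilon\le Lr$, then $\bar B+Lr^2\le3B$. For (2), this uses $Lr^2\le L/\lambda^2\le B$. Proposition 1 then gives error $O(LB/T+Y)$.

If $\epsilon>Lr$, run SGD with $\eta=1/(Ln)$. By (9), its error is at most
$$\frac{12LB\nu^2}{\epsilon^2T}+\epsilon^2\le\frac{12\nu^2B}{\epsilon rT}+\epsilon^2\lesssim Y.$$
This proves the upper bounds in (1) and (2).

For (3), note that $R_{\mathsf V}=R_{\mathsf H}(\sqrt{V/B})$ when $k=3$. Also $\lambda^2B^2\ge LB\ge R_{\mathsf S}$, so
$$R_{\mathsf H}(P)^{7/2}=R_{\mathsf Q}^3\,\lambda B\ge\min\{R_{\mathsf Q},R_{\mathsf S}\}^{7/2}.$$
Hence $R_{\mathsf Q}$ can be dropped from (1) at the cost of a factor $2$. Since $\mathcal E_3(V)\le\mathcal E_3$, the smaller of the bounds (1) and (2) is the upper bound in (3). ∎
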